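# Efficient ECF identification of GARCH systems driven by regular or singular Lévy processes

Claude

*Autonomous unpublished manuscript*

The increments of many Lévy processes have a density with a pole or a cusp. Mánfay, Gerencsér and Orlovits [1] argued that the empirical characteristic function (ECF) method is essentially efficient for GARCH systems with known noise, using the inverse Fisher information as benchmark. We construct an ECF estimator whose local mean square error is asymptotically minimax, with the exact constant, whether the Fisher information is finite or infinite. Noise parameters may be unknown, and only a fractional moment is required. For self-decomposable noise with finite variance we obtain a formula for the optimal rate in terms of the characteristic function (c.f.). This rate can be an arbitrarily high power of $1/N$. When it is polynomially faster than $N^{-1/2}$, a second ECF estimator attains it up to logarithms without knowing the noise law.

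## 1 Basic properties of Lévy-driven GARCH processes

GARCH models describe the clustering of volatility, and Lévy noise adds jumps and skewness to them. Such noise is usually specified by its c.f., which makes the ECF method attractive.

The main theorem of [1] concerns a fixed frequency grid. It assumes a known noise law, high moments of the output, and uniqueness of the root of a limiting equation. Efficiency is obtained by a formal passage to a continuum of frequencies, and joint identification of system and noise is left open. The likelihood-based efficiency theory for GARCH processes [2, 3, 4] requires finite Fisher information. This excludes, for example, centred skewed variance gamma noise at every sufficiently short sampling interval. Our main result, Theorem 5.1, covers both situations.

We observe $y_1,\dots,y_N$ from the strictly stationary solution of

$$y_n=\sigma_n\Delta L_n,\qquad \sigma_n^2=\alpha_0+\sum_{i=1}^r\alpha_iy_{n-i}^2+\sum_{j=1}^s\beta_j\sigma_{n-j}^2. \tag{1}$$

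The increments $\Delta L_n$ are i.i.d. copies of a variable $X$ with c.f. $\varphi(u,\eta)$ and density $f_\eta$. Put $p=r+s+1$. The vector $\theta=(\alpha_0,\dots,\alpha_r,\beta_1,\dots,\beta_s)$ ranges over a compact convex set $\Theta\subset(0,\infty)^p$ on which $\sum\beta_j<1$. The noise parameter $\eta$ ranges over a compact convex set $\mathcal H\subset\mathbb R^d$, and $d=0$ means known noise. The true value $\vartheta^*=(\theta^*,\eta^*)$ is an interior point. We write $f,\varphi$ for the density and c.f. at $\eta^*$.

The state $S_n=(y_n^2,\dots,y_{n-r+1}^2,\sigma_n^2,\dots,\sigma_{n-s+1}^2)^\top$ obeys $S_n=A_nS_{n-1}+b_n$ with i.i.d. $(A_n,b_n)$; see [1, 5]. Throughout, $a\in(0,1]$ is a fixed exponent, which may be arbitrarily small.

**Condition 1.** At $\vartheta^*$ the top Lyapunov exponent of $(A_n)$ is negative, and the polynomials $\mathcal C(z)=\sum_{i\ge1}\alpha_iz^i$ and $\mathcal D(z)=1-\sum\beta_jz^j$ are coprime. The map $\eta\mapsto f_\eta$ is continuous in $L^1$, and $\sup_\eta E_\eta|X|^a<\infty$.

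The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line, and estimates are meant for large $N$. A sequence is *negligible* if it is $O(N^{-A})$ for every $A$. Set $m=\lceil\sqrt N\rceil$.

Let $\sigma_n(\theta)$ be obtained by running the volatility recursion on the data from the true state $S_0$. Let $\tilde\sigma_n(\theta)$ be its computable version, started from the zero state. Put

$$\ell_n(\theta)=\log\sigma_n(\theta),\qquad V_n(\theta)=\nabla\ell_n(\theta),\qquad \|V_n\|=\sup_\Theta|V_n|.$$

We denote by $V$ the stationary version of $V_n$ under $\vartheta^*$, computed from the infinite past. The next lemma adapts arguments of [6].

**Lemma 1.1.** Assume Condition 1. Generate the data with $\vartheta_N=(\theta_N,\eta_N)\to\vartheta^*$, where $S_0$ is independent of the later noise and has the stationary law of either $\vartheta_N$ or $\vartheta^*$.

(a) For some $a'>0$, $E|S_n|^{a'}\le C$. The stationary law is weakly continuous at $\vartheta^*$. Starting the filter from $S'$ instead of $S$ changes $\ell_n(\theta)$ by at most $C\rho^n|S-S'|$.

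(b) All moments of $\|V_n\|$ and $\|\nabla V_n\|$ are bounded in $n$ and $N$.

(c) For each $\epsilon>0$, uniformly over 1-Lipschitz functionals $F$ with $|F|\le1$,

$$P\Big(\Big|\frac1N\sum_{n\le N}F(V_n)-EF(V)\Big|>\epsilon\Big)\le Ce^{-c\sqrt N}.$$

(d) For each $\theta\in\Theta$, outside an event of probability $Ce^{-c\sqrt N}$, at least $cN$ indices $n\in(m,N]$ satisfy $|\ell_n(\theta)-\ell_n(\theta_N)|\ge c|\theta-\theta_N|$. The constants do not depend on $\theta$.

**Proof:** (a) We have $E\log\|A_k\cdots A_1\|<0$ for some $k$. Hence $E\|A_k\cdots A_1\|^{a'}<1$ for a small $a'<a/2$. By uniform integrability this persists near $\vartheta^*$, so $E\|A_n\cdots A_1\|^{a'}\le C\rho^n$ there. Iterating the state equation gives the first two claims. The third holds because $\max_\Theta\sum\beta_j<1$ and $\sigma_n^2(\theta)\ge c$.

(b) Write $\sigma_n^2(\theta)=\sum_kP_{n,k}$, where $P_{n,k}$ collects the monomials of degree $k$ in the $\beta_j$. It has nonnegative coefficients, is affine in the $\alpha_i$, and involves only $O(k+1)$ states. Thus $E\sup_\Theta P_{n,k}^{a'}\le C\rho^k$. Derivatives of $\sigma_n^2$ of order at most two are bounded by $C\sum_k(k+1)^2P_{n,k}$. For $A\ge1$ we have $P_{n,k}/\sigma_n^2\le\min(1,CP_{n,k})\le CP_{n,k}^{a'/A}$. Apply Minkowski's inequality in $L^A$.

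(c) Define $V_n^{[k]}$ by restarting both system and filter from zero at time $n-k$. The coefficient of $y_i^2$ in $\sigma_n^2(\theta)$ and in its gradient is $O(\rho^{n-i})$. The preceding bounds therefore give

$$E\big(1\wedge\|V_n-V_n^{[k]}\|\big)\le C\rho^k,\qquad n>k,$$

and likewise for $V$. For fixed $k$ the law of $V_n^{[k]}$ is weakly continuous in $\vartheta$. Hence $N^{-1}\sum EF(V_n)\to EF(V)$ uniformly in $F$. Now take $k=m$. Apply Markov's inequality to the restarting error, and Hoeffding's inequality to the independent variables $F(V_n^{[k]})$ in each residue class modulo $k$.

(d) The stationary squared volatility filter is affine in the past $y_i^2$, with transfer function $\mathcal C/\mathcal D$. No nontrivial affine relation holds among the $y_i^2$, since each has a continuous conditional law given its past.

If the filters at $\theta$ and $\theta^*$ agree, then $\mathcal C\mathcal D^*=\mathcal C^*\mathcal D$ and the constant terms agree. Coprimality gives $\theta=\theta^*$. If $e^\top V(\theta^*)=0$, the derivatives in direction $e$ satisfy $\dot{\mathcal C}\mathcal D^*=\mathcal C^*\dot{\mathcal D}$. Then $\mathcal D^*$ divides $\dot{\mathcal D}$, which has degree at most $s$ and vanishes at zero. So $\dot{\mathcal D}=0$ and $\dot{\mathcal C}=0$, and the constant term gives $e=0$.

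For $e=(\theta-\theta_N)/|\theta-\theta_N|$ set

$$F(V)=1\wedge\Big|e^\top\int_0^1V(\theta_N+\lambda(\theta-\theta_N))\,d\lambda\Big|.$$

These two facts and compactness give $EF(V)\ge c$, uniformly in $\theta\ne\theta_N$. Apply (c). $\square$

## 2 The ML benchmark for GARCH processes

Put $g_\eta=\sqrt{f_\eta}$, $g=\sqrt f$, and $U_tg(x)=e^{-t/2}g(e^{-t}x)$. The $U_t$ form a strongly continuous unitary group on $L^2(\mathbb R)$, and $f_t=(U_tg)^2$ is the density of $e^tX$. Define

$$\omega(t)=\|U_tg-g\|_2 .$$

This function is even, continuous and subadditive. It is positive for $t\neq0$ and tends to $\sqrt2$ at infinity. In particular $\omega(t)\ge ct$ on $(0,1]$.

By Stone's theorem, $\mu=\lim_{t\to0}4\omega(t)^2/t^2$ exists, and it is finite exactly when $t\mapsto U_tg$ is differentiable. It is the Fisher information for scale. The maximum likelihood (ML) benchmark of [1] is $(\mu M^*)^{-1}$, where $M^*=EV(\theta^*)V(\theta^*)^\top$. We replace the finiteness of $\mu$ by a weaker requirement.

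**Condition 2.** $\omega(\lambda t)\le C\lambda^a\omega(t)$ for $0<\lambda,t\le1$.

This holds if $\mu<\infty$. By Potter's bounds [7], it also holds, for small $a$, if $\omega$ is comparable to a regularly varying function of positive index.

Following Le Cam [8], choose $\delta_N\to0$ with $N\omega(\delta_N)^2\asymp1$. If $\mu<\infty$, take $\delta_N=N^{-1/2}$. Condition 2 and subadditivity give $cN^{-1/(2a)}\le\delta_N\le CN^{-1/2}$ and

$$\sqrt N\omega(\delta_Nx)\le C(|x|^a+|x|)\quad\text{for all }x,$$
$$\sqrt N\omega(t)\ge cx^a\quad\text{if } |t|\ge\delta_Nx,\ \ 1\le x\le1/\delta_N. \tag{2}$$

A law is *self-decomposable* if its Lévy measure is $k(x)\,dx/|x|$, with $k$ nonincreasing in $|x|$ on each half-line. Examples are the Gaussian, normal inverse Gaussian, CGMY (with nonnegative index), gamma and variance gamma laws. Every nondegenerate self-decomposable law has a unimodal density [9, Theorems 27.13 and 53.1].

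Put $\kappa=k(0+)+k(0-)$, with $\kappa=\infty$ if there is a Gaussian part. This index is proportional to the sampling interval. Its effect on the smoothness of $f$ was found by Sato and Yamazato [10]. If $\kappa<\infty$, write $X=b+Y$, where $Y$ is the sum of the jumps. Define

$$\Lambda(u)=\begin{cases}\int_0^u|\varphi(v)|\,dv&\text{if there are jumps of both signs (two-sided case)},\\ u|\varphi(u)|&\text{otherwise (one-sided case)}.\end{cases}$$

**Theorem 2.1.** Every nondegenerate self-decomposable law with finite variance satisfies Condition 2 for some $a$. If $\kappa=\infty$, or if $b=0$ and $\kappa>1$, then $\mu<\infty$. If $\kappa<\infty$ and $b\ne0$, then, as $t\downarrow0$,

$$\omega(t)^2\asymp t^2\int_0^{1/t}\frac{u^2|\varphi(u)|^2}{\Lambda(u)}\,du. \tag{3}$$

Suppose that $b\ne0$ and $|\varphi(u)|\asymp u^{-\kappa}$, as for centred gamma and centred skewed variance gamma noise. Then (3) gives the following rates $\delta_N$.

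| Index | Two-sided | One-sided |
|---|---|---|
| $\kappa<1$ | $N^{-1/\kappa}$ | $N^{-1/\kappa}$ |
| $\kappa=1$ | $N^{-1}\log N$ | $N^{-1}$ |
| $1<\kappa<3/2$ | $N^{-1/(2\kappa-1)}$ | $N^{-1/\kappa}$ |
| $\kappa=3/2$ | $(N\log N)^{-1/2}$ | $N^{-2/3}$ |
| $3/2<\kappa<2$ | $N^{-1/2}$ | $N^{-1/\kappa}$ |
| $\kappa=2$ | $N^{-1/2}$ | $(N\log N)^{-1/2}$ |
| $\kappa>2$ | $N^{-1/2}$ | $N^{-1/2}$ |

**Proof:** For a set $E$, let $E_t=\bigcup_{0\le\tau\le t}e^{-\tau}E$. If $f$ is locally absolutely continuous on $E_t$, the Cauchy–Schwarz inequality gives

$$\int_E(\sqrt{f_t}-\sqrt f)^2\le\frac{t^2}4\int_{E_t}\frac{(f+xf')^2}{f}. \tag{4}$$

*Step 1: $\kappa=\infty$.* Write $X=X'+X''$, where $X''$ collects the jumps of modulus greater than 1. The c.f. of $X'$ decays faster than any power. This is clear with a Gaussian part, and otherwise follows from $\int_0^\epsilon(1-\cos ux)\,dx/x\sim\log u$. The derivatives of its logarithm grow at most linearly, so $X'$ has a Schwartz density $q$.

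Taylor's formula and $q\ge0$ give $(q'^2/q)(x)\le C\big(q(x)+\sup_{|y-x|\le1}|q''(y)|\big)$. By Cauchy–Schwarz, $(f'^2/f)(x)\le E(q'^2/q)(x-X'')$. Since $X''$ has finite variance, (4) gives $\mu<\infty$.

*Step 2: preparations for $\kappa<\infty$.* Let $q$ and $\hat q$ now denote the density and c.f. of $Y$. Let $J$ be independent of $Y$, with law $\pi$ given by $\kappa P(\pm J>x)=k(\pm x)$ for a.e. $x>0$. Then $J\ne0$ a.s. and $EJ^2<\infty$. The Lévy–Khinchine formula reads $\log\hat q(u)=\kappa\int_0^u(\hat\pi(v)-1)\,dv/v$. Hence

$$u\hat q'=\kappa(\hat\pi-1)\hat q,\qquad (yq)'=\kappa(q-q*\pi). \tag{5}$$

The first identity shows that $|\varphi|$ decreases on $(0,\infty)$, and that $|\hat q(e^tu)-\hat q(u)|\le Ct|\varphi(u)|$. Moreover, $\int_u^{\lambda u}e^{ivJ}dv/v\to0$ boundedly as $|u|\to\infty$, so

$$\hat q(\lambda u)/\hat q(u)\to\lambda^{-\kappa}\quad\text{locally uniformly in }\lambda>0. \tag{6}$$

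The second identity shows that dilating $Y$ by $e^t$ changes $q$ by at most $2\kappa t$ in $L^1$. Integrating $(yq)'\le\kappa q$ also gives

$$P(|Y|\le\lambda y)\le\lambda^\kappa P(|Y|\le y),\qquad\lambda\ge1. \tag{7}$$

In the one-sided case we may take $Y\ge0$. As $y\downarrow0$,

$$yq(y)=\kappa P(Y\le y<Y+J)\sim\kappa P(Y\le y)\asymp|\varphi(1/y)|. \tag{8}$$

For the last comparison, note that $P(Y\le y)$ is regularly varying, hence comparable to $Ee^{-Y/y}$ by Karamata's theorem [7]. Also, $\log Ee^{-uY}-\log|\varphi(u)|=\kappa E\int_0^{uJ}(e^{-x}-\cos x)\,dx/x$ is bounded.

In the two-sided case, apply (8) to the densities $q_\pm$ of the positive and negative jump sums. For a fixed small $y_1$ and $0<y\le y_1/2$,

$$q(y)\ge\int_y^{y_1}q_+(y+z)q_-(z)\,dz\ge c\int_y^{y_1}|\varphi(1/z)|\frac{dz}{z^2}\ge c\Lambda(1/y). \tag{9}$$

The same bound holds for $q(-y)$. Being unimodal with support unbounded on both sides, $q$ is positive everywhere.

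Finally, put $\Psi(u)=\int_0^uv^2|\varphi(v)|^2dv$. We have

$$|\varphi(e^tu)-\varphi(u)|=\big(|e^{ib(e^t-1)u}-1|+O(t)\big)|\varphi(u)|.$$

For $\kappa\ge1$, regular variation gives $\int_u^\infty|\varphi|^2\le Cu^{-2}\Psi(u)$ for $u\ge1$. Plancherel's theorem therefore yields

$$\|f_t-f\|_2^2+t^2\asymp t^2\Psi(1/t)\qquad(\kappa\ge1,\ b\ne0). \tag{10}$$

Below, $K$ is a large constant and $y_0$ is a small one.

*Step 3: $1<\kappa<\infty$.* By (6), $q$ is bounded and Hölder continuous of some order $\gamma>0$. Unimodality and finite variance make $y^2q$ bounded, and hence also $y^2(q*\pi)$. By (5), away from zero $q'$ is $\gamma$-Hölder and $|q'|\le C|y|^{-3}$.

Minimize the right side of $0\le q(y)+zq'(y)+C|z|^{1+\gamma}$ over small $z$. This gives $|q'|^{1+1/\gamma}\le Cq$ for $|y|\ge y_0/2$. On this set, for some $\epsilon>0$,

$$y^2q'^2/q\le C|q'|^{4/3}/q\le C|q'|q^{\epsilon-1}.$$

The last function is integrable by unimodality. By (4), the region $|x-b|\ge y_0$ contributes $O(t^2)$ to $\omega(t)^2$.

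In the two-sided case $q$ is bounded below near zero. In the one-sided case $q$ increases near zero, so $q*\pi=o(q)$ and $yq'/q\to\kappa-1$. In both cases $(yq)'/q$ is bounded near zero, which gives $\mu<\infty$ when $b=0$.

Let $b\ne0$. In the two-sided case these bounds give $\omega(t)^2\asymp\|f_t-f\|_2^2+t^2$, and (10) proves (3).

In the one-sided case, take $Kt\le y=x-b\le y_0$ and $0\le\tau\le t$. Then $\partial_\tau\sqrt{f_\tau(x)}$ has constant sign and modulus comparable to $\sqrt{q(y)}/y$. By (8), this region contributes an amount comparable to

$$t^2\int_{Kt}^{y_0}q(y)y^{-2}dy\asymp t^2\int_0^{1/t}u|\varphi(u)|\,du.$$

The region $|x-b|\le Kt$ contributes $O(|\varphi(1/t)|)$, which is of no larger order. This proves (3).

*Step 4: $\kappa\le1$ and $b\ne0$.* By Karamata's theorem, (3) is equivalent to

$$\omega(t)^2\asymp\frac{|\varphi(1/t)|^2}{t\Lambda(1/t)}. \tag{11}$$

This equivalence holds for all $\kappa<3/2$ in the two-sided case, and all $\kappa<2$ in the one-sided case.

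Let $Q(t)=\sup_xP(|X-x|\le t)$. Then $Q(t)\le Ct\Lambda(1/t)$. In the two-sided case this is Esseen's inequality $Q(t)\le Ct\int_0^{1/t}|\varphi|$ [11]. In the one-sided case it follows from (8), since (5) makes $q$ decreasing.

Fix a smooth probability density $\chi$ supported in $[1,2]$, and set

$$\psi(x)=\int\chi(v)e^{ivx}dv. \tag{12}$$

With $\tau=|b|(e^t-1)$, relation (6) gives

$$\int\psi\Big(\frac{x-b}\tau\Big)(f_t-f)\,dx\sim\hat q(1/\tau)\int\chi(v)(e^{\pm iv}-1)v^{-\kappa}dv.$$

The last integral has negative real part. As $\psi$ is a Schwartz function, Cauchy–Schwarz bounds the left side by $C\omega(t)Q(t)^{1/2}$. This proves the lower bound in (11).

If $\kappa<1$ or the law is one-sided, then $\Lambda(u)\asymp u|\varphi(u)|$. View the dilation of $X$ as a dilation of $Y$ followed by a translation. Unimodality gives $\omega(t)^2\le\|f_t-f\|_1\le C(t+Q(t))\le C|\varphi(1/t)|$, as required.

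There remains the two-sided case with $\kappa=1$, where we need the bound $Ct^2\Psi(1/t)/\Lambda(1/t)$. We treat three regions.

First, (9) and (10) give this bound on $|x-b|\le Kt$.

Second, split $q=q_1+q_2$ by a smooth Fourier cutoff between frequencies $u\ge1$ and $2u$, with $q_1$ the low-frequency part. By Plancherel and (5), $\|q_1'\|_2^2\le C\Psi(u)$ and $\|yq_2'\|_2^2\le C\int_u^\infty|\varphi|^2$. Hence $\int_{|y|>1/u}q'^2\le C\Psi(u)$. By (4) and (9), the region $Kt\le|x-b|\le y_0$ contributes at most $Ct^2\sum_{1\le2^j\le1/t}\Psi(2^j)/\Lambda(2^j)$. This has the required order, because $\Psi/\Lambda$ is regularly varying of index 1.

Third, $yq'\in L^2$, so $\int_{|x-b|>y_0}(f_t-f)^2\le Ct^2$. The part of this region where $f_t\ge\sqrt t$ contributes $O(t^{3/2})$. The rest is a union $E$ of two half-lines. On each component of $E_t$, the density is monotone and $f\le C\min(\sqrt t,x^{-2})$. Integration by parts gives

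$$\int_E|f_t-f|\le t\int_{E_t}(f+|xf'|)\le Ct^{5/4}.$$

Both terms are smaller than the target, which is regularly varying of index 1.

*Step 5: Condition 2.* The right side of (3) is regularly varying with positive index, so only the case $b=0$, $\kappa\le1$ remains. There (5) shows that $f$ decreases in $|x|$ on each half-line. Thus $H(t)=\int(\sqrt{f(x)}-\sqrt{f(e^tx)})^2dx$ satisfies $H(t+t')\ge H(t)+e^{-t}H(t')$. This implies $H(\lambda t)\le C\lambda H(t)$ for $\lambda,t\le1$. Since $\omega(t)^2\asymp H(t)+t^2$, Condition 2 follows. $\square$

## 3 ECF method for GARCH processes

For regular i.i.d. models, Feuerverger and McDunnough [12] showed that ECF procedures approach efficiency, with optimal weights given by the Fourier transform of the score; see also [13]. Francq and Meintanis [14] studied minimum distance ECF estimation for power GARCH models with stable noise.

When $\mu=\infty$ there is no square integrable score, and the likelihood may be unbounded. Ibragimov and Has'minskii [15] showed that averaging the likelihood, as Pitman did, is efficient in i.i.d. models with jumps or power singularities. Regression models with density jumps are treated in [16, 17]. These results rest on an explicit limit experiment. We borrow the Fourier weights and the averaging, but we do not assume that a limit experiment exists.

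**Condition 3** (void if $d=0$). The map $\eta\mapsto g_\eta\in L^2$ is Lipschitz on $\mathcal H$ and differentiable at $\eta^*$, with derivative $\dot g$. For all $t$ and $\eta$,

$$\|(U_t-1)(g_\eta-g)\|_2\le C|t|^a|\eta-\eta^*|,\qquad \|U_tg_\eta-g\|_2\ge c|\eta-\eta^*|.$$

The last inequality says that a change of $\eta$ cannot be imitated by a change of scale. A singular family satisfying all of Condition 3 is given in Section 5.

Set $T=\exp(\log^2N)$ and $u_k=\pi k/T$. For integers $M_1,M$ define

$$F_\eta(x)=\frac1{2T}\sum_{|k|<M_1}\Big(1-\frac{|k|}{M_1}\Big)\varphi(u_k,\eta)e^{-iu_kx}\ \ge0,$$

$$\lambda_k(\eta)=\Big(1-\frac{|k|}M\Big)\frac1{2T}\int_{-T}^Te^{-iu_kx}\log\big(F_\eta(x)+T^{-2}\big)\,dx.$$

Choose $M_1$ so that every $F_\eta$ is within $1/T$, in $L^1[-T,T]$, of the periodization of $f_\eta$. Then choose $M$ so that every $\Pi_\eta(x)=\sum_{|k|<M}\lambda_k(\eta)e^{iu_kx}$ is uniformly within $1/T$ of $\log(F_\eta+T^{-2})$. Both choices are possible, since Fejér sums converge uniformly on compact families of functions. With $\tilde f_\eta=1_{[-T,T]}e^{\Pi_\eta}$ we obtain

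$$\sup_\eta\|\tilde f_\eta-f_\eta\|_1\le CT^{-a}. \tag{13}$$

The residuals and their ECF are

$$\varepsilon_n(\theta)=\frac{y_n}{\tilde\sigma_n(\theta)},\qquad\hat\varphi_N(u,\theta)=\frac1{N-m}\sum_{m<n\le N}e^{iu\varepsilon_n(\theta)}.$$

The cost function and the estimator are

$$W_N(\theta,\eta)=\sum_{m<n\le N}\log\tilde\sigma_n(\theta)-(N-m)\sum_{|k|<M}\lambda_k(\eta)\hat\varphi_N(u_k,\theta),$$

$$\hat\vartheta_N=\frac{\int_{\Theta\times\mathcal H}\vartheta\,e^{-W_N(\vartheta)}d\vartheta}{\int_{\Theta\times\mathcal H}e^{-W_N(\vartheta)}d\vartheta}. \tag{14}$$

This uses finitely many frequencies. It needs neither a preliminary estimate nor the value of $\delta_N$.

## 4 Analysis of the ECF method for GARCH processes

Conditions 1–3 are assumed in this section and the next. Put $D_N=\operatorname{diag}(\delta_NI_p,N^{-1/2}I_d)$. A *configuration* consists of:

- a true parameter $\vartheta_N=\vartheta^*+D_Nw_N$, with $(w_N)$ bounded;
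- one of the two initial laws in Lemma 1.1;
- a starting index $m_0\in\{0,m\}$.

Constants may depend on the configuration. The *reference configuration* has $w_N=0$ and $m_0=m$. For $w=(w^\theta,w^\eta)$ define

$$\mathcal L_N(\vartheta)=\prod_{m_0<n\le N}(U_{\ell_n(\theta)}g_\eta)^2(y_n),\qquad Z_N(w)=\frac{\mathcal L_N(\vartheta_N+D_Nw)}{\mathcal L_N(\vartheta_N)}.$$

Call $w$ *admissible* if $\vartheta_N+D_Nw\in\Theta\times\mathcal H$, and set $Z_N(w)=0$ otherwise. Always $EZ_N(w)\le1$.

Let $\Omega_R=\{\sum_{n\le N}(1+\|V_n\|)^2\le RN\}$. By Lemma 1.1(b), $P(\Omega_R^c)\le C_AR^{-A}$ for every $A$. From (2) and Condition 3 we also have

$$\sqrt N\|U_{\delta_Nx}g_\eta-g_{\eta'}\|_2\le C\sqrt N|\eta-\eta'|+C(1+\sqrt N|\eta-\eta^*|)(|x|^a+|x|). \tag{15}$$

The next two lemmas follow the scheme of [15, Chapter I].

**Lemma 4.1.** For admissible $w,w'$ with $|w-w'|\le1$,

$$E\big[|Z_N(w)-Z_N(w')|;\Omega_R\big]\le C\sqrt R(1+|w|)|w-w'|^a, \tag{16}$$

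$$EZ_N(w)^{1/2}\le Ce^{-c|w|^a}. \tag{17}$$

**Proof:** Suppose two sequences of conditional densities satisfy $\sum_n\|\sqrt{p_n}-\sqrt{p_n'}\|_2^2\le\epsilon^2$ along every path. The affinity of the two path laws is an average of products of the conditional affinities $\int\sqrt{p_np_n'}$. It is therefore at least $1-\epsilon^2/2$, and

$$\text{the }L^1\text{ distance of the path laws is at most }2\epsilon. \tag{18}$$

On $\Omega_R$, inequality (15) gives this hypothesis for $w,w'$ with $\epsilon=C\sqrt R(1+|w|)|w-w'|^a$. Replace $p_n'$ by $p_n$ from the first time the running sum would exceed $\epsilon^2$. This time is predictable, and nothing changes on $\Omega_R$. Now (18) gives (16).

For (17), Condition 3 and the triangle inequality yield

$$\|U_tg_\eta-g_{\eta_N}\|_2^2\ge c\big(|\eta-\eta_N|^2+\omega(t)^2\big)-C/N.$$

Let $H_n$ be the conditional affinity between $w$ and $0$. By Lemma 1.1(d) and (2), $\sum(1-H_n)\ge c|w|^{2a}-C$ outside an event of probability $Ce^{-c\sqrt N}$. The variable $Z_N(w)^{1/2}/\prod H_n$, with $0/0=0$, has mean at most one. Using Cauchy–Schwarz on the exceptional event, we get

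$$EZ_N(w)^{1/2}\le Ce^{-c|w|^{2a}}+Ce^{-c\sqrt N}.$$

Admissibility gives $|w|^a\le C\sqrt N$, which finishes the proof. $\square$

**Lemma 4.2.** For every $A$ there is an $A'$ such that, for all $R\ge2$, outside an event of probability $C_AR^{-A}$,

$$\int_{|w|\le1}Z_N\,dw\ge R^{-A'},\qquad\int_{|w|>R}(1+|w|)Z_N\,dw\le R^{-A}.$$

**Proof:** Since $Z_N(0)=1$, we can apply (16) on the ball of radius $R^{-(A+1)/a}$. By Markov's inequality, the average of $Z_N$ over this ball is at least $1/2$ with the stated probability.

Next divide the admissible part of $\{R<|w|\le2R\}$ into at most $C(R/\epsilon)^{p+d}$ cells of diameter at most $\epsilon$. Choose a point $w_i$ in each cell. By (17),

$$P\big(\max_iZ_N(w_i)>\epsilon\big)\le C(R/\epsilon)^{p+d}\epsilon^{-1/2}e^{-cR^a}.$$

By (16), replacing $Z_N$ by these values causes an expected $L^1$ error on $\Omega_R$ of at most $CR^{p+d+3/2}\epsilon^a$. Take $\epsilon$ to be a sufficiently high power of $1/R$, use Markov's inequality, and sum over the radii $2^jR$. $\square$

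**Theorem 4.1.** Let $\zeta_N=\int wZ_N\,dw/\int Z_N\,dw$. In every configuration with $m_0=m$, all moments of $\zeta_N$ are bounded, and

$$D_N^{-1}(\hat\vartheta_N-\vartheta_N)=\zeta_N+r_N,$$

where every moment of $r_N$ is negligible.

**Proof:** Apply the first bound of Lemma 4.2 with exponent $A$, and the second with exponent $\max(A,A')$. This gives $P(|\zeta_N|>R+1)\le C_AR^{-A}$.

Define $\tilde Z_N$ by using $\tilde\sigma_n^{-1}\tilde f_\eta(y_n/\tilde\sigma_n)$ as the factors in the numerator of $Z_N$. Outside an event of negligible probability, $|S_0|\le T$ and $\max_n\sup_\theta|\varepsilon_n(\theta)|\le T$. The normalized estimation error is then the barycentre of $\tilde Z_N$.

Suppose $|S_0|\le T$ and $n>m$. By (13), Lemma 1.1(a) and Conditions 2–3, the new and old factors, as functions of $y_n$, differ in $L^1$ by at most $\epsilon_N=CT^{-a}+C(\rho^mT)^a$. Telescoping the products gives

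$$E\big[|\tilde Z_N(w)-Z_N(w)|;\ |S_0|\le T\big]\le(1+\epsilon_N)^N-1,$$

which is negligible. The admissible set has polynomial diameter, so the bound remains negligible after integration against $(1+|w|)\,dw$.

Lemma 4.2 with $R=N$ bounds $\int Z_N$ from below by a power of $N$. Hence $P(|r_N|>N^{-A})$ is negligible for every $A$. Since $|r_N|$ is always bounded by a fixed power of $N$, the claim follows. $\square$

## 5 Efficiency of the ECF method for GARCH processes

The main step is to show that the law of $Z_N$ asymptotically does not depend on the configuration, even if it fails to converge. We use Le Cam's Hellinger transforms [18], computed through conditional affinities as in Jacod [19].

Since $g_\eta\ge0$ and $\eta^*$ is interior, $\dot g=0$ a.e. on $\{g=0\}$. Put $s_\eta=2\dot g/g$. If $\mu<\infty$, also put $s_0=2\,\partial_tU_tg|_{t=0}/g$, and let $\mathcal I$ be the second moment matrix of

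$$\big(V(\theta^*)s_0(X),\ s_\eta(X)\big),$$

with $X$ independent of $V$. For $d=0$ this is $\mu M^*$.

**Lemma 5.1.** Fix $w_0=0,w_1,\dots,w_k$ and positive $z_0,\dots,z_k$ with sum one. There is a bounded sequence $\bar G_N$, common to all configurations, such that

$$E\prod_{j=1}^kZ_N(w_j)^{z_j}-e^{-\bar G_N}\to0.$$

If $\mu<\infty$, then $2\bar G_N\to\sum_jz_jw_j^\top\mathcal Iw_j-\bar w^\top\mathcal I\bar w$, where $\bar w=\sum_jz_jw_j$.

**Proof:** *An inequality.* On $[0,\infty)^{k+1}$ put $\Phi(x)=\sum z_jx_j^2-\prod x_j^{2z_j}$ and $\Delta(x)=\max_j|x_j-x_0|$. The function $\Phi$ is nonnegative, continuous and homogeneous of degree two. It is smooth near the positive diagonal, where it vanishes together with its gradient. Hence $\Phi\le C\Delta^2$. We claim that for every $\epsilon>0$,

$$|\Phi(x)-\Phi(x')|\le\epsilon\Delta(x)^2+C_\epsilon|x-x'|^2. \tag{19}$$

Fix a small $\epsilon'>0$. If $|x-x'|\ge\epsilon'\Delta(x)$, use $\Phi\le C\Delta^2$ at both points. Otherwise normalize $\max x_j=1$. For $\Delta(x)\le1/4$, the gradient on the segment is $O(\Delta(x))$, so the difference is $O(\epsilon'\Delta(x)^2)$. For $\Delta(x)>1/4$, use uniform continuity. This proves (19).

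Consider vectors $\gamma=(\gamma_0,\dots,\gamma_k)$ of nonnegative functions with $\|\gamma_j-\gamma_0\|_2=O(N^{-1/2})$. By (19), a perturbation of $L^2$ size $\epsilon N^{-1/2}$ changes $N\int\Phi(\gamma)$ by an amount that tends to zero with $\epsilon$, uniformly in $N$.

*One observation.* For $\tau\in\mathbb R^k$, with $\tau_0=0$, and for $v$ in a bounded set, define

$$\gamma_j(\tau,v)=U_{\delta_N\tau_j}\,g_{\eta^*+(v+w_j^\eta)/\sqrt N},\qquad G_N(\tau,v)=N\int\Phi(\gamma(\tau,v)).$$

By (15) and (19), $G_N\le C(1+|\tau|^2)$, and the $G_N$ are equicontinuous in $\tau$ on compact sets. We show that

$$G_N(\tau,v)-G_N(\tau,0)\to0\quad\text{locally uniformly}. \tag{20}$$

Differentiability in $\eta$ and strong continuity of $U_t$ give $\sqrt N(\gamma_j(\tau,v)-\gamma_j(\tau,0))\to v^\top\dot g$ in $L^2$. Choose a bounded function $\bar s$ with $\|\dot g-\bar sg\|_2<\epsilon$. Then $\gamma(\tau,v)$ is within $(C\epsilon+o(1))N^{-1/2}$ of

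$$(1+v^\top\bar s/\sqrt N)\,\gamma(\tau,0).$$

The multiplier is the same in every coordinate. By homogeneity it changes $\int\Phi$ only by a factor $1+O(N^{-1/2})$. Letting $\epsilon\to0$ proves (20).

If $\mu<\infty$, then $\gamma_j(\tau,0)=g(1+B_j/(2\sqrt N))+o(N^{-1/2})$ in $L^2$, where $B_j=\tau_js_0+(w_j^\eta)^\top s_\eta$. Approximating the $B_j$ by bounded functions and expanding $\Phi$ gives

$$2G_N(\tau,0)\to E\Big[\sum z_jB_j(X)^2-\Big(\sum z_jB_j(X)\Big)^2\Big]. \tag{21}$$

*The whole sample.* Let $p_{n,j}$ be the conditional density at $w_j$, and put $H_n=\int\prod_jp_{n,j}^{z_j}$. A change of scale gives $N(1-H_n)=G_N(\tau_n,v_N)$, where $v_N=\sqrt N(\eta_N-\eta^*)$ and

$$\tau_{n,j}=\frac{\ell_n(\theta_N+\delta_Nw_j^\theta)-\ell_n(\theta_N)}{\delta_N}=(w_j^\theta)^\top V_n(\theta^*)+O(\delta_N\|\nabla V_n\|).$$

Put $\bar G_N=EG_N\big(((w_j^\theta)^\top V(\theta^*))_j,0\big)$. Truncate using Lemma 1.1(b), approximate the equicontinuous functions by Lipschitz ones, and apply Lemma 1.1(c) and (20). This yields

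$$\sum_n(1-H_n)=\bar G_N+o_P(1),\qquad\max_n(1-H_n)=o_P(1).$$

Thus $\prod H_n=e^{-\bar G_N}+o_P(1)$.

Replace all $p_{n,j}$ by $p_{n,0}$ from the first time the running product would fall below $\exp(-1-\sup_N\bar G_N)$. This predictable modification occurs with probability tending to zero. Both before and after it, Hölder's inequality bounds $\mathcal Y=\prod Z_N(w_j)^{z_j}$ in $L^{1/(1-z_0)}$. After it, $E[\mathcal Y/\prod H_n]=1$ and $1/\prod H_n$ is bounded. Uniform integrability gives $e^{\bar G_N}E\mathcal Y\to1$.

The last assertion follows from (21) and dominated convergence. $\square$

**Lemma 5.2.** Given two configurations, every subsequence has a further subsequence along which both processes $Z_N$ converge in law, in $L^1((1+|w|)\,dw)$, to the same limit $Z$. Moreover $\int_{|w|\le1}Z>0$ a.s. If $\mu<\infty$, then $\mathcal I$ is nonsingular and $Z(w)=\exp(w^\top\xi-w^\top\mathcal Iw/2)$ with $\xi\sim N(0,\mathcal I)$.

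**Proof:** Since $EZ_N(w)\le1$, we can choose a subsequence along which all finite-dimensional laws at dyadic points converge in both configurations. By Lemma 5.1 and uniform integrability, the two limits have the same Mellin transforms for positive exponents with sum below one. For each subset of coordinates, these transforms determine the marginal law on the positive orthant. By inclusion–exclusion they determine the whole law.

By (16) and Lemma 4.2, $Z_N$ is approximated in probability, uniformly in large $N$, by step functions built from finitely many dyadic values. The laws along the subsequence are therefore Cauchy in the Prokhorov metric and have a common limit. Positivity follows from Lemma 4.2.

If $\mu<\infty$, the limiting transforms are those of the stated Gaussian likelihood ratio. In particular $EZ_N(w)^{1/2}\to e^{-w^\top\mathcal Iw/8}$, so (17) forces $\mathcal I$ to be nonsingular. $\square$

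Fix a nonzero positive semidefinite matrix $B$ and write $|x|_B^2=x^\top Bx$. For any estimator $\tilde\vartheta$ based on $y_1,\dots,y_N$, define its local risk in the stationary model by

$$\mathcal R_N(\tilde\vartheta,K)=\sup_{|w|\le K}E_{\vartheta^*+D_Nw}\big|D_N^{-1}(\tilde\vartheta-\vartheta^*)-w\big|_B^2 .$$

**Theorem 5.1.** Assume Conditions 1–3. Put $e_N=D_N^{-1}(\hat\vartheta_N-\vartheta^*)$ and $\Sigma_N=E_{\vartheta^*}e_Ne_N^\top$.

(a) All moments of $e_N$ are bounded, and $cI\le\Sigma_N\le CI$. For every $K$, $\mathcal R_N(\hat\vartheta_N,K)=\operatorname{tr}B\Sigma_N+o(1)$.

(b) Whether $\mu$ is finite or infinite,

$$\lim_{K\to\infty}\limsup_{N\to\infty}\frac{\mathcal R_N(\hat\vartheta_N,K)}{\inf_{\tilde\vartheta}\mathcal R_N(\tilde\vartheta,K)}=1.$$

(c) If $\mu<\infty$, then $\sqrt N(\hat\vartheta_N-\vartheta^*)$ converges to $N(0,\mathcal I^{-1})$ in law, together with all its moments.

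**Proof:** Theorem 4.1 and Lemma 5.2 give the moment bounds and (c). They also show that the risk along any bounded sequence $(w_N)$ is $\operatorname{tr}B\Sigma_N+o(1)$. This proves the risk formula in (a).

Let $P_w$ be the stationary law of the sample at $\vartheta^*+D_Nw$. Let $P_w^\circ$ be its law when $S_0$ has the stationary law of $\vartheta^*$ instead. By Lemma 1.1(a), the two initial states $S,S'$ can be coupled so that $S-S'\to0$ in probability. Given these states, the squared conditional Hellinger distances sum to at most $C|S-S'|^{2a}$. By (18),

$$\|P_w-P_w^\circ\|_{TV}\to0\quad\text{for each }w. \tag{22}$$

Let $e$ be a unit vector. By (16) with $m_0=0$, we have $\|P^\circ_{\epsilon e}-P_0^\circ\|_{TV}\le E(1-Z_N(\epsilon e))_+\le1/3$ for a small $\epsilon$ independent of $e$. For $B=ee^\top$, the risks of any estimator at $0$ and $\epsilon e$ therefore sum to at least $\epsilon^2/4$ for large $N$. The risk formula now gives $\Sigma_N\ge cI$, completing (a).

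For (b), bound the minimax risk from below by the Bayes risk for the uniform prior on $\{|w|\le K\}$. The Bayes rule takes values in this ball, so its loss is bounded. By (22) we may pass to $P_w^\circ$ at a cost $o(1)$. Revealing $S_0$ can only decrease the Bayes risk.

In this last experiment the likelihood is $\mathcal L_N$ with $m_0=0$. At the true value $w'$, the error of the Bayes rule is the barycentre $\zeta_{N,w'}$ of $Z_N$ restricted to $\{w:|w+w'|\le K\}$.

Let $R\ge2$ and $|w'|\le K-R$. This barycentre is a bounded functional, a.s. continuous at the limits in Lemma 5.2. Up to $o(1)$, its risk can therefore be computed in the reference configuration. There,

$$|\zeta_{N,w'}-\zeta_N|\le(1+|\zeta_N|)\frac{\int_{|w|>R}(1+|w|)Z_N}{\int_{|w|\le1}Z_N}.$$

By Lemma 4.2, the right side tends to zero in probability as $R\to\infty$, uniformly in large $N$. Since $|\zeta_N|^2$ is uniformly integrable, the risk at $w'$ is at least $\operatorname{tr}B\Sigma_N-\epsilon(R)-o(1)$. Here $\epsilon(R)\to0$ and does not depend on $K$ or $w'$.

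Integrating over $w'$, with dominated convergence for the $o(1)$ term, gives

$$\inf_{\tilde\vartheta}\mathcal R_N(\tilde\vartheta,K)\ge(1-R/K)^{p+d}\big(\operatorname{tr}B\Sigma_N-\epsilon(R)\big)-o(1).$$

Let $N$, then $K$, then $R$ tend to infinity, and use (a). $\square$

**Example: unknown singular noise.** Let $X=b+G_+/\lambda_+-G_-/\lambda_-$, where $G_\pm$ are independent standard gamma variables with shapes $\kappa_\pm$. This includes the variance gamma laws. A nonzero drift can be normalized to $b=\pm1$ by rescaling $\alpha_0,\dots,\alpha_r$, which leaves the $\beta_j$ and the ratios $\alpha_i/\alpha_0$ unchanged. Fix such a $b$, and let $\eta=(\kappa_+,\kappa_-,\lambda_+,\lambda_-)$ range over a compact box in $(0,\infty)^4$. Condition 2 follows from Theorem 2.1. We verify Condition 3.

The pair $(G_+/\lambda_+,G_-/\lambda_-)$ forms an exponential family. Hellinger distance decreases under mappings, so $g_\eta$ is Lipschitz. Put $\epsilon=|\eta-\eta^*|$. Near $\eta^*$, the likelihood ratio of the pair has a linear expansion with remainder $O(\epsilon^2)$ in $L^4$. Conditioning on $X$ and using $|\sqrt{1+x}-1-x/2|\le x^2$ gives

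$$\|g_\eta-g-(\eta-\eta^*)^\top\dot g\|_2\le C\epsilon^2.$$

For $|t|\le1$, dilating $Y$ costs $O(|t|)$ in $L^1$, and translating a gamma density costs $O(|t|^{\min(\kappa_+,1)})$. Thus $\|(U_t-1)g_\eta\|_2\le C|t|^{2a}$ uniformly, for small $a$. Difference quotients with step $c|t|^a$ give $\|(U_t-1)\dot g\|_2\le C|t|^a$. Consequently

$$\|(U_t-1)(g_\eta-g)\|_2\le C\min(|t|^{2a},\ \epsilon|t|^a+\epsilon^2)\le C\epsilon|t|^a.$$

For $|t|>1$ the Lipschitz bound suffices.

Finally, the logarithmic derivative of $u\mapsto\varphi(e^tu,\eta)$ is

$$ibe^t+\frac{i\kappa_+}{\lambda_+e^{-t}-iu}-\frac{i\kappa_-}{\lambda_-e^{-t}+iu}.$$

By uniqueness of partial fractions, the smooth map $(t,\eta)\mapsto\varphi(e^t\cdot,\eta)\in C[0,1]$ is injective and has injective derivative. Since $|\varphi(e^tu,\eta)-\varphi(u)|\le2\|U_tg_\eta-g\|_2$, the last inequality of Condition 3 holds for bounded $t$. As $|t|\to\infty$, $\|U_tg_\eta-g\|_2\to\sqrt2$ uniformly in $\eta$, so it holds for all $t$.

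## 6 ECF method without a noise model

Estimators that attain the Hellinger rate without knowing the noise are available for location problems with symmetric log-concave noise or mixtures of such laws [20, 21]. In our setting another feature can be used. A wrong $\theta$ blurs the singularity of the residual density, and so damps the ECF at high frequencies.

Assume Condition 1 for a single unknown self-decomposable law with finite variance and nonzero drift, normalized so that $|b|=1$. Assume $\kappa<3/2$ in the two-sided case and $\kappa<2$ in the one-sided case.

Put $l=\log N$. For $\theta\in\Theta$, a sign $\iota=\pm1$ and a bandwidth $\tau$, let $\psi_n=\psi((\iota\varepsilon_n(\theta)-1)/\tau)$, with $\psi$ from (12). Define

$$\Xi=\sum_{n>m}\psi_n=(N-m)\int\chi(v)e^{-iv/\tau}\hat\varphi_N(\iota v/\tau,\theta)\,dv,\qquad\Upsilon^2=l^4+\sum_{n>m}|\psi_n|^2 .$$

For $0\le j\le l^2$, let $\tau_j=2^{-j}/l$, and let $\mathcal G_j$ be a maximal $\tau_j/l$-separated subset of $\Theta$. Stage $j$ uses the bandwidth $\tau_j$ and proceeds as follows.

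1. At stage 0 the candidates are $\mathcal G_0\times\{\pm1\}$. At stage $j\ge1$ they are the pairs $(\theta,\iota_{j-1})$ with $\theta\in\mathcal G_j$ and $|\theta-\theta_{j-1}|\le l\tau_j$.
2. Choose $(\theta_j,\iota_j)$ to maximize $|\Xi|$ over the candidates.
3. The stage *succeeds* if $\max|\Xi|\ge l^3\max\Upsilon$. Stop at the first failure.

Let $\check\theta_N$ be the last successful $\theta_j$, or $\theta_0$ if there is none. Only a power of $\log N$ candidates are examined.

**Theorem 6.1.** With probability tending to one, $|\check\theta_N-\theta^*|\le\delta_N(\log N)^C$.

**Proof:** *Conditional means.* Put $\Gamma(\xi)=\int\chi(v)v^{-\kappa}e^{iv\xi}dv$. Then $\Gamma$ vanishes at infinity and $\sup_{|\xi|\ge1}|\Gamma(\xi)|<\Gamma(0)$. With $\xi=(\lambda b-1)/\tau$, we claim that, uniformly in $\lambda\in\mathbb R$ as $\tau\to0$,

$$E\psi\Big(\frac{\lambda X-1}\tau\Big)=\int\chi(v)e^{iv\xi}\hat q(\lambda v/\tau)\,dv=\hat q(b/\tau)\big(\Gamma(\xi)+o(1)\big). \tag{23}$$

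For bounded $\xi$ this is (6). For $|\lambda|\ge1/2$, one integration by parts and (5) bound the integral by $C|\varphi(1/\tau)|/|\xi|$. For $|\lambda|<1/2$, integrate by parts twice. Since (5) gives $|u^2\hat q''(u)|\le C(1+|u|)|\varphi(u)|$, the resulting bound is

$$C\tau^2\sup_{|u|\le1/\tau}(1+|u|)|\varphi(u)|.$$

This is $o(|\varphi(1/\tau)|)$ because $\kappa<2$, and (23) follows.

*A good event.* Let $\bar\Xi$ and $\bar\Upsilon^2$ be obtained by replacing each summand by its conditional mean. Freedman's inequality [22] states that a real martingale $\mathcal M$ with increments bounded by 2 satisfies

$$P(|\mathcal M|\ge x,\ \langle\mathcal M\rangle\le v)\le2\exp\big(-x^2/(2v+4x)\big).$$

Apply it to the real and imaginary parts of $\psi_n$ and to $|\psi_n|^2$, with $v=2^il^4$ and $x=l^2\sqrt v$. There are at most $e^{Cl^2}$ choices of $i$, stage, grid point and sign. Hence, with probability tending to one, simultaneously for all of them,

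$$\Upsilon\asymp\bar\Upsilon,\qquad|\Xi-\bar\Xi|\le Cl^2\Upsilon. \tag{24}$$

We may also assume that $\Omega_l$ occurs, that $|S_0|\le T$, and that the conclusion of Lemma 1.1(d) holds at every grid point. Then $t_n=\log(\sigma_n/\tilde\sigma_n(\theta))$ equals $\ell_n(\theta^*)-\ell_n(\theta)+o(\tau_j)$, uniformly for $n>m$.

*A successful stage is accurate.* Let $\theta^\circ$ be the point of $\mathcal G_j$ nearest to $\theta^*$, and suppose that $(\theta^\circ,b)$ is a candidate. Write $\tau=\tau_j$ and $\mathcal S=N|\varphi(1/\tau)|\Gamma(0)$.

At $(\theta^\circ,b)$ we have $N^{-1}\sum(t_n/\tau)^2\to0$, so (23) gives $|\bar\Xi|\sim\mathcal S$. At every candidate, $|\bar\Xi|\le(1+o(1))\mathcal S$. If $\iota\ne b$ or $|\theta-\theta^*|\ge C\tau$, then at least $cN$ terms have $|\xi|\ge1$, so $|\bar\Xi|\le(1-c)\mathcal S$.

If the stage succeeds, (24) bounds every error $|\Xi-\bar\Xi|$ by $C\max|\Xi|/l$, hence by $o(\mathcal S)$. Therefore $\iota_j=b$ and $|\theta_j-\theta^*|\le C\tau_j$. The nearest grid point is then a candidate at the next stage. By induction, this accuracy holds at every successful stage.

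*Enough stages succeed.* At stage 0, $\Upsilon\le2\sqrt N$ and $\mathcal S\ge cN/l^2$, so this stage succeeds. At a later stage, all candidates have $\iota=b$ and $|\theta-\theta^*|\le2l\tau$. We have

$$E\Big|\psi\Big(\frac{be^tX-1}\tau\Big)\Big|^2\le C(1+|t|/\tau)^2P(|Y|\le\tau).$$

For $|t|\le1$ this follows from (7) and the rapid decay of $\psi$. For $|t|>1$, (7) makes the right side at least one. Also $P(|Y|\le\tau)\le C\tau\Lambda(1/\tau)$, by (8) or Esseen's inequality. On $\Omega_l$ we obtain

$$\bar\Upsilon^2\le l^4+Cl^3N\tau\Lambda(1/\tau).$$

Now (11) and $\tau\Lambda(1/\tau)\ge|\varphi(1/\tau)|$ give

$$\frac{\mathcal S}{\max\Upsilon}\ge c\min\left(\frac{N\omega(\tau)^2}{l^2},\ \sqrt{\frac{N\omega(\tau)^2}{l^3}}\right).$$

By (24), the stage succeeds whenever $N\omega(\tau)^2\ge l^{10}$. By (2), this holds for $\tau\ge\delta_Nl^{6/a}$. That bandwidth is reached within $O(l)$ stages, which proves the theorem. $\square$

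## 7 Discussion

For known noise with $\mu<\infty$, the estimator (14) attains the covariance $(\mu M^*)^{-1}$ that [1] reaches through a formal limit. It needs neither high moments nor a uniqueness assumption. Theorem 5.1 also solves the joint identification problem raised at the end of [1], although by a different procedure from the three-stage method proposed there.

For $\mu=\infty$ we have $\delta_N=o(N^{-1/2})$, so the fixed-grid estimators of [1] have relative efficiency zero. Theorems 2.1 and 5.1 together give an exactly efficient estimator for every known nondegenerate self-decomposable noise with finite variance, at every sampling interval.

These results have limits. Noise laws with atoms are not covered. When $\mu=\infty$, we show that $\Sigma_N$ is optimal but give no closed form for it, and in neither case do we give a rate for the convergence in Theorem 5.1. The number of frequencies in (14) has not been optimized and may be very large. We do not know whether the logarithmic loss in Theorem 6.1 is necessary.
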